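# Standard UCB Has Near-Optimal Order on Every Schedule: Noise-Free Asynchronous Bayesian Optimization with the RBF Kernel on an Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

Riegler, Odgers and Fortuin (2026) report that acquisition functions which ignore pending evaluations match or beat methods designed around them. They leave open whether a better purpose-built method exists. We bound what any such method can gain for a sample path of a known RBF prior, assuming exact evaluations, an interior maximizer, and evaluation times independent of the objective. All rates are almost sure and asymptotic, for a fixed number $q$ of workers.

On an interval with round-robin workers, the standard Upper Confidence Bound (UCB) with an increasing confidence parameter has regret $\exp(-\Theta(\rho_q^n))$ after $n$ evaluations, where $\rho_q^q(\rho_q-1)=1$. No policy does better. On every schedule, no policy improves $\log\log(1/\text{regret})$ on an interval by a factor above $1.441$. Local penalization is strictly slower than UCB on the round-robin schedule once $q\ge10$, for objectives with a positive maximum. Finally, under half-normal evaluation times, UCB attains the optimal exponent in every dimension, up to a factor independent of $q$.

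## 1 INTRODUCTION

Bayesian optimization (BO) searches for the maximum of a function that can only be evaluated point by point, at high cost. With several workers, each one usually receives a new query as soon as it becomes free. That query must be chosen while the other workers' results are missing.

Most asynchronous methods respond by steering away from the busy locations. Riegler et al. (2026) challenge this practice. They bound the regret of the standard UCB, argue that each posterior update supplies enough diversity, and find experimentally that penalizing busy locations hurts. Their conclusion raises the following question.

**Question 1 (The value of busy locations).** *How much faster than standard acquisition can a policy be if it may use the busy locations in any way it likes?*

Their upper bound cannot answer this. It also does not cover exact evaluations, as used in their synthetic experiments, because its factor $\xi_q$ is then infinite. We study Question 1 for exact evaluations and the RBF kernel, under Assumption 1 below. UCB uses an increasing confidence parameter unless stated otherwise.

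Our contributions are the following.

- We prove a lower bound for all policies, on every schedule and in every dimension, in terms of the number of chains in the schedule. On an interval, UCB attains its exponent within a factor $1.441$.
- For round-robin workers on an interval, we find the optimal order exactly and show that UCB attains it.
- For round-robin workers and a positive maximum, we prove a stronger lower bound for local penalization. On an interval it separates this method from UCB for all $q\ge10$.
- On an interval, we prove that UCB never repeats an interior acquisition. With a constant confidence parameter, in contrast, all round-robin workers can merge permanently.

## 2 PRELIMINARIES

**Formal problem statement.** Let $\mathcal X\subset\mathbb R^d$ be a box of diameter one, with $\mathcal X=[0,1]$ if $d=1$. Let $f\sim\mathcal{GP}(0,k)$, where $k(x,x')=\exp(-\|x-x'\|^2/2\ell^2)$. Write $x^*$ for the maximizer and $f^*$ for the maximum. Jobs are numbered in order of completion, starting with $n_0$ initial data points. We study
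$$R_n=f^*-\max_{j\le n}f(x_j),\qquad G_n=\log(1/R_n).$$
Thus $G_n$ counts correct digits. We call $\log G_n$ the *exponent*, and growth $G_n\asymp\rho^n$ *order* $\rho$.

**Assumption 1.** Evaluations are exact, $\ell$ is known, and the schedule and initial locations are independent of $f$. Rates are asserted almost surely on the event that $x^*$ is interior. Implied constants may depend on $q,d,\ell$, the policy and the realization.

**Schedules.** Let $p(j)<j$ be the number of results available when $x_j$ is chosen. The initial data and the $q$ first assignments have $p(j)=0$. Each later job is launched by a different completion, and every job eventually completes. The *round-robin* schedule has $p(j)=j-q$ for $j>n_0+q$. It arises when all evaluations take equally long, and a *round* consists of $q$ completions.

Write $i\prec j$ if $i\le p(j)$, that is, if result $i$ was available to job $j$. This is a partial order. Let $Z_n$ be the number of chains in $\{1,\dots,n\}$, including the empty one, and let $H_n$ be the length of the longest. The jobs of one worker form a chain, so
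$$H_n\ge(n-n_0)/q,\qquad Z_n\ge2^{H_n}.$$

**Policies.** Let $\mathcal F_n$ be generated by the whole schedule, any internal randomness, and the first $n$ results. A *policy* chooses $x_j$ measurably with respect to $\mathcal F_{p(j)}$. It therefore knows the busy locations and even the future schedule.

**Acquisition functions in asynchronous BO.** Let $\mu_n,\sigma_n$ be the posterior mean and standard deviation given $\mathcal F_n$. The *standard UCB* chooses $x_j$ to maximize $U_{p(j)}$, where
$$U_n=\mu_n+b_n\sigma_n,\qquad b_n=\sqrt{\beta_n}.$$
Unless stated otherwise, $b_n$ is deterministic, positive, strictly increasing, unbounded and $O(n)$. This includes the logarithmic $\beta_n$ in the theorem of Riegler et al.

*Local penalization* (González et al., 2016; Alvi et al., 2019), in the form studied by Riegler et al., maximizes
$$U_n(x)\prod_{i\text{ busy}}\varphi_i(x),\qquad \varphi_i(x)=\min\Big\{\frac{\hat L\,\|x-x_i\|}{|\mu_n(x_i)-y_n^*|+\gamma\sigma_n(x_i)},\,1\Big\}.$$
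Here $y_n^*$ is the best observed value, $\gamma>0$, and $\hat L=\max\|\nabla\mu_n\|$. We set $\varphi_i=1$ if the denominator vanishes.

**Earlier guarantees.** Riegler et al. build on the analysis of asynchronous Thompson sampling by Kandasamy et al. (2018). For sequential noise-free BO, exponential or nearly exponential rates are due to de Freitas et al. (2012), Yarotsky (2012) and Kawaguchi et al. (2015). Iwazaki (2025) treats noise-free UCB over an RKHS ball. Takeno and Iwazaki (2026) treat parallel Thompson sampling in that model, and note that their technique gives at best the simple regret of $n/q$ sequential evaluations. Lancewicki et al. (2021) show that UCB is suboptimal for noisy finite-armed bandits with delays.

Our closest technical antecedents come from numerical analysis. Perturbing a function by a polynomial that vanishes at the evaluated points is the classical way to bound the order of root finding (Brent et al., 1973). Miranker (1969) and Winograd (1972) studied synchronous parallel iteration and its logarithmic speedup. Tamir (1976) obtained the golden ratio as the limiting order of line search by interpolation. What we add is the dependence on an asynchronous schedule, and its consequences for standard and penalized acquisition.

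## 3 THEORETICAL ANALYSIS

Assumption 1 is in force throughout.

### 3.1 The number of chains limits every policy

**Theorem 1 (Lower bound).** *In every dimension and on every schedule, every policy satisfies $G_n=O(n^2Z_n)$.*

*Proof.* See Appendix B.

Let $\rho_q>1$ solve $\rho^q(\rho-1)=1$. Then $\rho_1$ is the golden ratio. Put $\theta=\log_2\rho_1\approx0.694$.

**Theorem 2 (Standard UCB).** *On every schedule, the standard UCB satisfies:*

*(a) $G_n=\Omega\big((Z_n/n)^\theta\big)$ if $d=1$;*

*(b) $\log G_n\ge \dfrac{H_n}{30(d+1)(d+2)}-O(\log^d n)$ in every dimension.*

*Proof.* See Appendix D.

Since $\log Z_n$ grows at least linearly, Theorems 1 and 2(a) give, on an interval and for every policy $\pi$ and schedule,
$$\limsup_{n\to\infty}\frac{\log G_n^{\pi}}{\log G_n^{\mathrm{UCB}}}\le\frac1\theta<1.441 .$$
This factor does not depend on the number of workers or on how irregular the evaluation times are.

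### 3.2 Standard UCB has exactly the optimal round-robin order

**Theorem 3 (Optimal order).** *Let $d=1$ and let the schedule be round-robin. Every policy satisfies $G_n=O(\rho_q^n)$, and the standard UCB satisfies $G_n=\Theta(\rho_q^n)$.*

*Proof.* See Appendix E.

Here busy locations cannot improve the order at all. The optimal order per round, $\rho_q^q$, is asymptotic to $q/\log q$. Using only one worker's results would give $\rho_1$ per round, so UCB does benefit from its other workers.

### 3.3 Local penalization has a smaller order

**Theorem 4 (Cost of penalization).** *Let $d\ge1$ and $q\ge2$, and let the schedule be round-robin. On the event $f^*>0$, local penalization with any $0\le b_n=O(n)$ satisfies*
$$G_{tq}=O(\lambda_q^{\,t}),\qquad \lambda_q=1+\sqrt{2q-1}.$$
*The bound persists if the penalizers change by bounded factors, or if $\hat L$ is replaced by estimates that eventually stay between two positive constants. Moreover, $\lambda_q<\rho_q^q$ for all $q\ge10$, and $\log\lambda_q/\log\rho_q^q\to1/2$ as $q\to\infty$.*

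*Proof.* See Appendix F.

The theorem covers the smoothed penalizer implemented by Riegler et al. On an interval with many round-robin workers, penalization thus needs nearly twice as many rounds as UCB, or more, as the target regret tends to zero. The condition $f^*>0$ is needed for a multiplicative penalty to act as a penalty near $x^*$.

## 4 CONCEPTUAL ARGUMENTS

### 4.1 Nearby queries are not redundant

On an interval, the posterior error is roughly proportional to $\omega_n(x)=\prod_{i\le n}(x-x_i)$. The error in locating $x^*$ is governed by $|\omega_n(x^*)|+|\omega_n'(x^*)|$.

**Observation 1 (Digits add).** *These quantities depend on the distances from the queries to $x^*$. Distinct queries lose nothing by being close to one another.*

**Building intuition.** A new query can have at most about as many correct digits as all available queries together. Unrolling this recursion counts chains. UCB achieves the same sum with its largest term removed.

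A policy that sees the busy locations has one further option. It can place a query opposite another one, so that terms of $\omega_n'(x^*)$ cancel. On the round-robin schedule, the digits gained this way are paid for by the digits sacrificed in placing that query.

Penalization goes wrong when a pending query is much better than the incumbent. Its exclusion radius is then at least of order $R_n$, up to polynomial factors. The other workers are kept at that distance, although the posterior may locate $x^*$ far more precisely.

### 4.2 When posterior updates prevent repeats

Observation 1 requires distinct queries. Riegler et al. argue that posterior updates generally provide them. This holds for the parameters of their theorem, but can fail for a constant parameter, as used in their experiments.

**Proposition 1 (No repeats).** *Let $d=1$. On every schedule, almost surely no two acquisitions of the standard UCB select the same interior point.*

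**Proposition 2 (Permanent merging).** *Let $d=1$ and $n_0\ge1$, with distinct initial locations in $(0,1)$ and a round-robin schedule. Run UCB with constant $\beta>0$, choosing the smallest maximizer in ties. With positive probability, $x^*$ is interior and all $q$ workers evaluate one common point in every round after the first.*

*Proof.* Both propositions are proved in Appendix C.

## 5 EVALUATION ON COMMON SCHEDULES

**Equal evaluation times.** The table evaluates Theorems 3 and 4 on an interval. Entries are orders per round.

| $q$ | 1 | 10 | 16 | 64 | 256 |
|---|---|---|---|---|---|
| Optimal, attained by UCB | 1.62 | 5.43 | 7.47 | 20.6 | 61.6 |
| Local penalization, at most | – | 5.36 | 6.57 | 12.3 | 23.6 |

**Random evaluation times.** The synthetic experiments of Riegler et al. use half-normal times. For these, our bounds match in their dependence on $q$ in every dimension.

**Corollary 1.** *Let evaluation times be i.i.d. with mean one, and either half-normal ($\kappa=2/\pi$) or exponential ($\kappa=1$). Let $n(t)$ count completions by time $t$. Under Assumption 1, every policy $\pi$ and the standard UCB satisfy*
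$$\limsup_{t\to\infty}\frac{\log G^\pi_{n(t)}}t\le2\sqrt{\kappa q},\qquad \liminf_{t\to\infty}\frac{\log G^{\mathrm{UCB}}_{n(t)}}t\ge\frac{\kappa\sqrt q}{150(d+1)(d+2)}.$$

*Proof.* See Appendix G.

## 6 CONCLUSION

For exact evaluations of RBF sample paths on an interval, purpose-built methods have little room to improve on UCB. They can gain a factor of at most $1.441$ in the exponent, and nothing in round-robin order. Local penalization can lose at least half of the exponent as the number of workers grows.

These statements are asymptotic and assume exact arithmetic, exact acquisition maximization and a known lengthscale. We prove no matching guarantee for expected improvement. We also leave open the best constant in place of $1.441$, and the optimal round-robin order for $d\ge2$.

## A Setting and auxiliary lemmas

**Notation.** We condition on the schedule. Positive constants $c,C$ may be random and may change between lines. Put
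$$\varepsilon_j=\|x_j-x^*\|,\quad a_j=\log(1/\varepsilon_j)\ge0,\quad S_n=\sum_{j\le n}a_j,\quad M_n=\max_{j\le n}a_j,\quad s_j=\sigma_{p(j)}(x_j).$$
The *nodes* at time $n$ are $x_1,\dots,x_n$.

**Standard facts.** Almost surely, $f$ is smooth, has a unique maximizer (Kim and Pollard, 1990, Lemma 2.6), and has only nondegenerate critical points (Adler and Taylor, 2007, §11.3). For interior $x^*$ this gives
$$f^*-f(x)\asymp\|x-x^*\|^2,\qquad \|\nabla f(x)\|\le C\|x-x^*\|$$
on $\mathcal X$, and $\|\nabla f(x)\|\ge c\|x-x^*\|$ near $x^*$. In particular, $G_n=2M_n+O(1)$.

For a polynomial $Q(y)=\sum c_\alpha y^\alpha$, the function $Q((x-u)/\ell)\,k(x,u)$ belongs to the RKHS and has squared norm $\sum c_\alpha^2\alpha!$ (Steinwart et al., 2006).

Let $\Phi(x)=k(\cdot,x)$, and let $P_n$ project onto the orthogonal complement of $\Phi(x_1),\dots,\Phi(x_n)$. Then $\sigma_n=\|P_n\Phi\|$, and $v_{n,i}=\|P_n\partial_i\Phi\|$ is the posterior standard deviation of $\partial_if$. Write $v_n=v_{n,1}$. An $m$-th derivative of $\Phi$ along a unit vector has norm
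$$\ell^{-m}\sqrt{(2m-1)!!}\le m!\,\Gamma_m,\qquad \Gamma_m:=(\sqrt2/\ell)^m/\sqrt{m!}.$$

Finally, let $W_n=|\omega_n|+|\omega_n'|$ if $d=1$, and $W_n(x)=\prod_{i\le n}\|x-x_i\|$ otherwise.

**Lemma 1 (No lucky guesses).** *We have $v_n>0$ everywhere. If $A_n$ is an $\mathcal F_n$-measurable list of $O(n+1)$ points of $\mathcal X$, then no such point equals $x^*$, and*
$$\|u-x^*\|\ge e^{-C(n+1)^2}W_n(x^*)\qquad\text{for all }n\ge0,\ u\in A_n.$$

*Proof.* The value $v_n(u)$ is the supremum of $|\partial_1h(u)|$ over unit-norm RKHS functions vanishing at the nodes. Consider
$$h(x)=(x-u)_1\,k(x,u)\prod_{i\le n,\ x_i\ne u}\Big\langle\frac{u-x_i}{\|u-x_i\|},\,x-x_i\Big\rangle .$$
This function vanishes at the nodes, and $\partial_1h(u)=\prod_{x_i\ne u}\|u-x_i\|>0$. If $d=1$, also consider $h=\omega_nk(\cdot,u)$, for which $h'(u)=\omega_n'(u)$. Both have norm at most $C^{n+1}\sqrt{(n+1)!}$. Hence $v_n(u)>0$ and $v_n(u)\ge e^{-C(n+1)^2}W_n(u)$.

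Given $\mathcal F_n$, the variable $\partial_1f(u)$ is Gaussian with standard deviation $v_n(u)$. It is therefore nonzero almost surely, so $u\ne x^*$. Its modulus is below $n^{-3}v_n(u)$ with probability at most $n^{-3}$. By Borel–Cantelli, for all large $n$ and all $u\in A_n$,
$$C\|u-x^*\|\ge|\partial_1f(u)|\ge n^{-3}v_n(u).$$
Since $W_n$ is $(n+1)^2$-Lipschitz, we also have $W_n(x^*)\le W_n(u)+(n+1)^2\|u-x^*\|$. This proves the claim for large $n$. Enlarging $C$ covers the remaining $n$. ∎

**Lemma 2 (Posterior bounds).** *Almost surely, $\sup_n\|\mu_n\|_{C^2(\mathcal X)}<\infty$. If $A_n$ is an $\mathcal F_n$-measurable list of bounded size, then for all large $n$, all $u\in A_n$ and all $i$,*
$$|f(u)-\mu_n(u)|\le n\sigma_n(u),\qquad|\partial_if(u)-\partial_i\mu_n(u)|\le nv_{n,i}(u).$$

*Proof.* The norm is at most $\mathbb E[\|f\|_{C^2}\mid\mathcal F_n]$, which is a convergent martingale. The two inequalities follow from Chebyshev's inequality and Borel–Cantelli. ∎

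**Lemma 3 (Variance along chains).** *Suppose the vectors $\Phi(x_j)$ of a chain of $m$ jobs lie within $\delta\le1$ of a subspace of dimension at most $N\le m$. Then $\min_js_j\le\sqrt m\,\delta^{1-N/m}$. Consequently, any chain has $O(\log^dn)$ jobs with $s_j>n^{-20}$.*

*Proof.* Each $s_j$ is at most the distance from $\Phi(x_j)$ to the span of the earlier vectors in the chain. So $\prod s_j$ is at most the product of the singular values of the operator with these columns. The first $N$ singular values are at most $\sqrt m$, and the others are at most $\sqrt m\,\delta$. This proves the first claim.

For the second, expand $\Phi$ about a point of $\mathcal X$ to degree below $r=\lceil\log n\rceil$. This gives $N=r^d$ and $\delta=\Gamma_r$. Any $2r^d$ jobs of a chain thus include one with $s_j\le(2r^d\Gamma_r)^{1/2}$, which is below $n^{-20}$ for large $n$. ∎

## B Proof of Theorem 1

Apply Lemma 1 to $A_n=\{x_j:p(j)=n\}$. It gives
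$$a_j\le Cj^2+S_{p(j)}.\tag{1}$$
The number $z_j$ of chains ending at $j$ satisfies $z_j=1+\sum_{i\prec j}z_i$. By induction, $a_j\le Cj^2z_j$. Since $z_j\le Z_n$ for $j\le n$, we obtain $G_n=O(n^2Z_n)$. ∎

## C Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Put $V_n=\sigma_n^2$. The posterior update has the form
$$\mu_n=\mu_{n-1}+\zeta_n\psi_n,\qquad V_n=V_{n-1}-\psi_n^2 .$$
If $x_n$ is a new point, then $\psi_n(x)=\operatorname{Cov}(f(x),f(x_n)\mid\mathcal F_{n-1})/\sigma_{n-1}(x_n)$, and $\zeta_n$ is conditionally standard normal. Otherwise $\psi_n=0$. Both $\psi_n$ and $V_n$ are $\mathcal F_{n-1}$-measurable.

*Step 1: the first-order condition.* At a node $u$ we have $\sigma_n(u+t)=|t|v_n(u)+o(t)$ with $v_n(u)>0$. An interior maximizer $u$ of $U_n$ is therefore not a node, and it satisfies
$$\mu_n'(u)+\frac{b_nV_n'(u)}{2\sigma_n(u)}=0.\tag{2}$$

*Step 2: almost surely, for $n\ge1$, $\mu_n$ and $V_n$ have no common critical point outside the nodes.* For $n=1$, the function $V_1=1-k(\cdot,x_1)^2$ has no critical point except $x_1$.

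For $n>1$, $V_n$ is analytic and nonconstant. It has finitely many critical points in $[0,1]$, all determined by $\mathcal F_{n-1}$. Let $u$ be one that is not a node. If $\psi_n'(u)\ne0$, then $\mu_n'(u)\ne0$ almost surely. If $\psi_n'(u)=0$, then $V_{n-1}'(u)=0$ and $\mu_n'(u)=\mu_{n-1}'(u)$, which is nonzero by induction.

*Step 3: no coincidences.* Fix $1\le p<p'$, and suppose the acquisitions at these times select the same interior point $u$. This point is $\mathcal F_p$-measurable, and (2) holds at both times.

Suppose first that $\psi_i'(u)=0$ for all $p<i\le p'$. Then $\mu'(u)$ and $V'(u)$ do not change between the two times, while $b/\sigma(u)$ strictly increases. Equation (2) forces $V_p'(u)=\mu_p'(u)=0$, which Step 2 excludes.

Otherwise, let $r$ be the last index in $(p,p']$ with $\psi_r'(u)\ne0$. For any finite set of nodes, the posterior covariance of $f'(u)$ and $f(z)$ is analytic in $z$. Its derivative at $z=u$ is the positive posterior variance of $f'(u)$. It therefore has finitely many zeros in $[0,1]$.

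Each $x_i$ with $r<i\le p'$ is such a zero for the preceding nodes. Hence $(x_{r+1},\dots,x_{p'})$, and with it $\sigma_{p'}(u)$, ranges over a finite set determined by $\mathcal F_{r-1}$. Equation (2) at time $p'$ reads
$$\mu_{r-1}'(u)+\zeta_r\psi_r'(u)=-\frac{b_{p'}V_r'(u)}{2\sigma_{p'}(u)}.$$
This confines $\zeta_r$ to a finite $\mathcal F_{r-1}$-measurable set, an event of probability zero. A union over $p,p',r$ finishes the proof. ∎

**Proof of Proposition 2.** Let $y<y'$ be the first two nodes. The ratio $k(x,y')/k(x,y)$ is strictly increasing in $x$. Choose $w>0$ so that the unique zero of $h=k(\cdot,y')-w\,k(\cdot,y)$ lies just below $1$. Then $h<0$ to the left of this zero, and $h'>0$ between it and $1$. Hence $h(1)-h(x)\ge c(1-x)$ on $[0,1]$.

Suppose the first $n_0+q$ observations equal those of $Th$, for a large constant $T$. Then $\mu_p=Th$ for $2\le p\le n_0+q$. Since $\sigma_p$ is $1/\ell$-Lipschitz, each corresponding $U_p$ has its unique maximum at $1$.

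The means depend continuously in $C^1$ on the observations. The same conclusion therefore holds on an open set of observations, which has positive probability. Conditionally on them, an unobserved interior point beats both endpoints with positive probability. Then $x^*$ is interior.

On this event, all workers evaluate $1$ in the second round. Whenever a round consists of copies of one point, only its first result can change the posterior. All $q$ acquisitions triggered by that round then coincide. Induction completes the proof. ∎

## D Proof of Theorem 2

**Localization.** Fix a point $x$ in a countable dense subset of $\mathcal X$. If $\sigma_n(x)$ has a positive limit, then $U_n(x)\to\infty$. Otherwise $\mu_n(x)\to f(x)$ by martingale convergence. Hence $\liminf_n\max U_n\ge f^*$.

Write $p=p(j)$, and note that $p(j)\to\infty$. For large $j$, Lemma 2 gives $f(x_j)\ge\max U_p-(b_p+p)s_j$. Therefore
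$$x_j\to x^*\quad\text{along the jobs with }s_j\le p(j)^{-2}.\tag{3}$$
By Lemma 3 and $H_n\ge(n-n_0)/q$, there are infinitely many such jobs. So $R_n\to0$.

**Part (a): the digit recursion.** Eventually the best observed value exceeds $f(0)$ and $f(1)$. After that, an endpoint that has been observed is never selected, so only finitely many queries are endpoints. By Proposition 1, there is $J_0$ such that the $x_j$ with $j\ge J_0$ are interior and pairwise distinct.

Let $\omega(x)=\prod_{i=J_0}^p(x-x_i)$, of degree $m=p-J_0+1$. Newton's interpolation formula gives
$$P_p\Phi(x)=\omega(x)\,P_p\Phi[x_{J_0},\dots,x_p,x],$$
where the bracket denotes a divided difference. By the Hermite–Genocchi formula, this divided difference and its derivative in $x$ have norms at most $\Gamma_m$ and $\Gamma_{m+1}$. Thus
$$\sigma_p\le\Gamma_m,\qquad v_p\le(\Gamma_m+\Gamma_{m+1})(|\omega|+|\omega'|).$$
In particular, (3) gives $x_j\to x^*$.

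Since $|\sigma_p'|\le v_p$ away from the nodes, (2) gives $|\mu_p'(x_j)|\le b_pv_p(x_j)$. With Lemma 2 and $|x_j-x_i|\le2\max(\varepsilon_j,\varepsilon_i)$, we obtain
$$c\,\varepsilon_j\le|f'(x_j)|\le(b_p+p)(\Gamma_m+\Gamma_{m+1})(m+1)2^m\,{\prod_{J_0\le i\le p}}'\max(\varepsilon_j,\varepsilon_i).$$
The prime omits one index with smallest $\varepsilon_i$.

The coefficient on the right tends to zero. For large $j$, therefore, $\varepsilon_j\le e^{-2}\prod'\max(\varepsilon_j,\varepsilon_i)$. All factors are at most one and $\varepsilon_j>0$, so no factor equals $\varepsilon_j$. Taking logarithms, there is $J\ge J_0$ such that
$$a_j\ge2+{\sum_{J\le i\le p(j)}}'a_i\qquad(j\ge J).\tag{4}$$
Here $\sum'$ omits one largest term and is zero for an empty sum. It is nondecreasing in each term, and does not increase when terms are deleted.

**Part (a): comparison with chains.** Let $\tilde z_j$ count the chains that end at $j$ and use only indices at least $J$. We show by induction that $a_j\ge\tilde z_j^\theta$.

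Let $w_1\le\dots\le w_m$ be the values $\tilde z_i$ for $J\le i\le p(j)$. Put $T_r=1+w_1+\dots+w_r$, so that $\tilde z_j=T_m$. The case $m=0$ is immediate from (4).

The predecessors of a listed job that have index at least $J$ are also listed, and have strictly smaller counts. Hence $w_r\le T_{r-1}$. By concavity and $2^\theta=\rho_1$,
$$T_r^\theta-T_{r-1}^\theta\le(\rho_1-1)w_r^\theta .$$
Using $T_m\le2T_{m-1}$ and $\rho_1(\rho_1-1)=1$, we get
$$\tilde z_j^\theta\le\rho_1T_{m-1}^\theta\le\rho_1+\sum_{r<m}w_r^\theta\le a_j.$$
The last step uses (4) and the induction hypothesis. Finally, $Z_n\le2^J(n+1)\max_{J\le j\le n}\tilde z_j$, which proves (a).

**Part (b).** Take a large $j$ with $s_j\le p^{-2}$. By (3), $x_j$ is close to $x^*$. Let $\mathbf e_i$ be a coordinate vector. Maximality of $x_j$ and Lemma 2 give, for $0<t\le t_0$ with a fixed $t_0$,
$$\pm t\,\partial_i\mu_p(x_j)+b_p\sigma_p(x_j\pm t\mathbf e_i)\le b_ps_j+Ct^2.$$
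Dropping the second term gives $|\partial_i\mu_p(x_j)|\le b_ps_j/t+Ct$.

Next add the two inequalities, and use
$$\sigma_p(x_j+t\mathbf e_i)+\sigma_p(x_j-t\mathbf e_i)\ge\|P_p(\Phi(x_j+t\mathbf e_i)-\Phi(x_j-t\mathbf e_i))\|\ge2tv_{p,i}(x_j)-Ct^2 .$$
Since $b_p\ge b_1>0$, this gives $v_{p,i}(x_j)\le s_j/t+Ct$. As $v_{p,i}>0$, we must have $s_j>0$. Taking $t=\sqrt{s_j}$ and applying Lemma 2 yields
$$c\,\varepsilon_j\le\|\nabla f(x_j)\|\le Cp\sqrt{s_j}.\tag{5}$$

Now fix a large $n$ and a longest chain in $\{1,\dots,n\}$. Discard the boundedly many jobs too early for (5), and the $O(\log^dn)$ jobs with $s_j>n^{-20}$.

Let $\tau\le n^{-20}$. By (5), the remaining jobs with $s_j\le\tau$ satisfy $\varepsilon_j\le\tau^{4/9}$. Their vectors $\Phi(x_j)$ lie within $C\tau^{4/3}$ of the span of the derivatives of $\Phi$ at $x^*$ of order at most two. That span has dimension $N=(d+1)(d+2)/2$. By Lemma 3, any $9N$ of these jobs include one with
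$$s_j\le C\tau^{32/27}\le\tau^{7/6}.$$

Each interval $(\tau^{7/6},\tau]$ thus contains fewer than $9N$ of the values $s_j$. Some job therefore has $s_j\le n^{-20(7/6)^K}$ with $K\ge H_n/(9N)-O(\log^dn)$. By (5), $\log G_n\ge K\log(7/6)$. Since $\log(7/6)/(9N)>1/(30(d+1)(d+2))$, part (b) follows. ∎

## E Proof of Theorem 3

Write $\rho=\rho_q$.

**Standard UCB.** We show that $a_j\ge c\rho^j$ for $j\ge J$, with $c=2\rho^{-J-q}$. For $j<J+q$, this follows from $a_j\ge2$. For larger $j$, (4) and induction give
$$a_j\ge2+c\sum_{i=J}^{j-q-1}\rho^i=2+c\rho^j-c\rho^{J+q}=c\rho^j .$$

**Arbitrary policies.** The points $x_1,\dots,x_{n+q}$ are $\mathcal F_n$-measurable. Hence so are the zeros of $\omega_{n+q}'$, all of which lie in $[0,1]$. Apply Lemma 1 to these zeros together with $x_{n+q}$, and put
$$\delta_n=e^{-C(n+1)^2}W_n(x^*)>0 .$$
For $n\ge q$, both $x_n$ and every zero of $\omega_n'$ are at distance at least $\delta_{n-q}$ from $x^*$.

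Let $g=\omega_n'/\omega_n=\sum_{i\le n}(x-x_i)^{-1}$. We claim that
$$|g(x^*)|\ge\frac{\delta_{n-q}}{2\varepsilon_n^2}.\tag{6}$$
If all nodes lie on one side of $x^*$, then $|g(x^*)|\ge1/\varepsilon_n$, which suffices. Otherwise $g$ has a zero in the gap between nodes that contains $x^*$. In that gap, $g'(x)\le-(x-x_n)^{-2}$. Integrating from $x^*$ towards the zero gives
$$|g(x^*)|\ge\int_0^{\delta_{n-q}}\frac{dt}{(\varepsilon_n+t)^2}\ge\frac{\delta_{n-q}}{2\varepsilon_n^2}.$$

Define $L_n=\log(\varepsilon_n/\delta_{n-q})\ge0$, the number of digits that query $n$ gives up. Since $W_n(x^*)\ge e^{-S_n}|g(x^*)|$, inequality (6) yields
$$a_{n+q}+L_{n+q}=\log(1/\delta_n)\le S_{n-1}+L_n+Cn^2 .$$
Sum over $q\le n\le N$. The terms $L_n$ telescope, leaving
$$S_{N+q}\le\sum_{i<N}S_i+CN^3 .$$
So $T_m=\sum_{i\le m}S_i$ satisfies $T_m\le T_{m-1}+T_{m-q-1}+Cm^3$ for large $m$. Because $\rho^{-1}+\rho^{-q-1}=1$,
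$$\rho^{-m}T_m\le\max_{i<m}\rho^{-i}T_i+Cm^3\rho^{-m}.$$
The last term is summable, so $T_m=O(\rho^m)$. Hence $G_n\le2T_n+O(1)=O(\rho^n)$. ∎

## F Proof of Theorem 4

If $R_n\not\to0$, then $G_n$ is bounded and there is nothing to prove. Assume $R_n\to0$. The estimate $\hat L$ is bounded above by Lemma 2. It is eventually bounded away from zero, because $\mu_n$ interpolates two fixed, different values. We use no other property of $\hat L$.

**The exclusion inequality.** The means are uniformly Lipschitz and $y_n^*\to f^*>0$. So for large $n$, $U_n\ge f^*/2$ on a fixed ball around $x^*$. This ball contains a point at distance at least $c$ from all $q-1$ busy locations. The denominators of the penalizers are bounded, so the penalized acquisition is at least $c$ at that point.

Since $U_n\le Cn$, the selected point $x_j$, with $j=n+q$, satisfies $\varphi_i(x_j)\ge c/n$ for every busy $i$. The same holds if the penalizers change by bounded factors. By Lemma 2,
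$$\|x_j-x_i\|\ge\frac cn\big(|\mu_n(x_i)-y_n^*|+\gamma\sigma_n(x_i)\big)\ge\frac c{n^2}|f(x_i)-y_n^*|\ge\frac c{n^2}(R_n-C\varepsilon_i^2).$$
As $\varepsilon_i^2\le\varepsilon_i$, it follows that $\varepsilon_i+\varepsilon_j\ge cR_n/n^2$. Therefore, for large $j$,
$$\min(a_i,a_j)\le2M_{j-q}+C\log j\qquad(j-q<i<j).\tag{7}$$

**The recursion.** Consider the jobs with $(t-1)q<j\le tq$. By (1), each has $a_j\le S_{(t-1)q}+O(t^2)$. By (7), all but at most one satisfy
$$a_j\le2M_{(t-1)q}+O(\log t)\le2S_{(t-2)q}+O(t^2),$$
where the last step again uses (1). Hence
$$S_{tq}\le2S_{(t-1)q}+2(q-1)S_{(t-2)q}+O(t^2).$$
The positive root of $\lambda^2=2\lambda+2(q-1)$ is $\lambda_q$. Dividing by $\lambda_q^t$, as in Appendix E, gives $S_{tq}=O(\lambda_q^t)$. Thus $G_{tq}=O(\lambda_q^t)$.

**Comparison of orders.** The number $Y=\rho_q^q$ solves $\log Y=q\log(1+1/Y)$. This gives $Y\sim q/\log q$, and hence the limit $1/2$.

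We have $\lambda_q<Y$ exactly when $\log\lambda_q<q\log(1+1/\lambda_q)$. Using $\log(1+x)\ge2x/(2+x)$ and $2q=\lambda_q^2-2\lambda_q+2$, it suffices that
$$\log\lambda<\frac{\lambda^2-2\lambda+2}{2\lambda+1}\qquad\text{at }\lambda=\lambda_q .$$
At $\lambda_{10}=1+\sqrt{19}$, the left side is below $1.68$ and the right side is above $1.70$. For larger $\lambda$, the left side has derivative below $0.19$ and the right side has derivative above $0.45$. ∎

## G Proof of Corollary 1

Both laws have density at most $\kappa$ and hazard rate at least $\kappa$. Also $n(t)\sim qt$ almost surely.

**Counting chains.** Listed in launch order, the evaluation times are i.i.d. Fix $\epsilon>0$. For large $t$, at most $N=\lceil(1+\epsilon)qt\rceil$ jobs have been launched by time $t$.

A chain completed by time $t$ has total duration at most $t$. Any $m$ specified jobs have this property with probability at most $(\kappa t)^m/m!$. The expected number of such subsets of the first $N$ jobs is therefore at most
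$$\sum_{m\ge0}\frac{(N\kappa t)^m}{(m!)^2}\le\exp\big(2\sqrt{N\kappa t}\big).$$
The initial data multiply the count by at most $2^{n_0}$. Apply Markov's inequality and Borel–Cantelli along integer $t$, and then let $\epsilon\to0$. This gives $\limsup t^{-1}\log Z_{n(t)}\le2\sqrt{\kappa q}$. Theorem 1 proves the first claim.

**Finding a long chain.** By the hazard bound, the workers can be coupled to independent Poisson processes of rate $\kappa$, so that each worker completes a job at every point of its process.

Divide time into windows of length $u/\kappa$, where $u=q^{-1/2}$. If some worker has two Poisson points in a window, then a job starts and ends inside that window. These events are independent across windows. Since $u-\log(1+u)\ge u^2/4$, each has probability
$$1-\big(e^{-u}(1+u)\big)^q\ge1-e^{-1/4}>1/5 .$$
Jobs taken from different windows form a chain. The strong law of large numbers gives $\liminf H_{n(t)}/t\ge\kappa\sqrt q/5$. Theorem 2(b) proves the second claim. ∎
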